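\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\begin{document}

\title{Subagging weak learners: the exact gain of the majority vote}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the smallest generalization error that subagging can guarantee in noise-free classification when the base learner may be chosen freely. For every class of VC-dimension $d$, some learner trained on subsamples of size $m$ has a majority vote with error $O(d/n+(d/m)^2)$ on all learning sets of size at least $n$. For linear classifiers in dimension $d\geq2$, no base learner does better. We also find the exact dependence on the number of voters. In particular, the subsample size needed for the optimal rate $d/n$ is of order $\sqrt{nd}$.

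We then answer Cornec's question on weak learners. Some fixed weak learner can be subagged into a strong one if and only if the class has finite star number. If the learner may depend on the target accuracy, the best error with subsamples of size $m$ is either zero for large $m$, or of order $m^{-2}$, or equal to $1/2$.
\end{abstract}

\section{Introduction and motivation}

A classifier is a measurable map $\phi$ from a space $\mathcal{X}$ to $\{-1,1\}$. It is built from a learning set $\mathcal{D}_n$ of $n$ independent observations with unknown law $\PP$, and it is judged by its generalization error $\PP(\phi(X)\neq Y)$. In this article the labels are given by an unknown member of a known class $\cC$, which is the setting where weak and strong learning are defined. A weak learner uses a fixed number of observations and beats a coin toss by an amount that does not depend on $\PP$. A strong learner reaches any prescribed error from enough observations. If $\cC$ has VC-dimension $d\geq 2$, the best error that can be guaranteed from $n$ observations is of order $d/n$.

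Subagging \cite{BY02}, a variant of bagging \cite{BRE96}, trains a base learner on $N$ random subsamples of size $m$ and takes the majority vote. Cornec \cite{COR10} related the error of this vote to the cross-validated errors of the voters, and proposed a rule for selecting $m$. His bounds are useful when the voters are already good, and he closed by asking whether weak learners can be subagged into a strong one. Boosting \cite{SCH90} achieves such a conversion by showing each voter the mistakes of the previous ones. Subagged voters never communicate.

We study the question in its quantitative form. \textit{Over all base learners, how small can the error of the vote be, given $n$, $m$ and $N$? For which classes can it be driven to zero while $m$ stays bounded?}

Earlier positive results use large subsamples. In \cite{BDL08}, bagging makes the nearest neighbor rule consistent, with $m\to\infty$. The optimal majority votes of \cite{HAN16a}, \cite{LAR23}, \cite{AHLZ24} and \cite{RZ26} all take $m$ proportional to $n$, so their error is of order $d/m$. The optimal learner of \cite{HOG25} trains its voters on small samples, but chooses these samples adaptively. We know of no earlier bound below $d/m$ for subagging over a general class. On the negative side, \cite{LS13} and \cite{KL23} limit parallel boosting when an adversary supplies the weak learner. They do not cover a learner designed for the vote. In smooth parametric estimation, averaging gives a mean squared error $O(1/n+1/m^2)$ \cite{ZDW13}, but this rests on a bias expansion which is not available here.

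Our \textbf{main result} is the following. Let $\cE(\cC;n,m,N)$ be the smallest expected error that subagging can guarantee on all learning sets of size at least $n$. Suppose that $2\leq d\leq m\leq n$ and, to simplify the formula, that $N\geq\ln^2(en)$. Then, up to universal constants,
\[
\sup_{\cC:\ V_{\cC}\leq d}\cE(\cC;n,m,N)\ \asymp\ \frac dn+\Big(\frac dm\Big)^2+\frac dm\cdot\frac{d}{d+\ln N},
\]
and linear classifiers in $\mathbb{R}^d$ attain this order. This result and its companions have the following consequences.

\begin{itemize}
\item Subagging can always square the error $d/m$ available to one voter, and in general it can do no more. Subsamples of size $\sqrt{nd}$ are necessary and sufficient for the rate $d/n$.

\item Only very weak learners can gain. For linear classifiers, a base learner whose advantage over a coin toss is at least $e^{-d}$ cannot be subagged below the order $d/m$.

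\item Some fixed weak learner can be subagged into a strong learner exactly when the star number of $\cC$ is finite.

\item No class has a rate strictly between $m^{-2}$ and zero. If subagging beats $1/(48m^2)$ for a single $m$, then subsamples of bounded size give arbitrarily small error.
\end{itemize}

Several ideas in the proofs come from elsewhere. The upper bound uses filtering \cite{SCH90}, the device of training later classifiers on the error region of earlier ones \cite{SIM15,HAN16a}, and an average over permutations as in \cite{LAR23}. The square root is that of the polynomial approximation of the OR function \cite{NS94}. It also appears, with logarithmic factors and in a different model, in the quantum learner of \cite{SSG23}. Trading the degree of a polynomial against the size of its coefficients goes back to \cite{KS06,STT12}. The lower bound and the gap theorem build on the observation of \cite{BEI94} that a polynomial which is repeatedly forced to change sign must keep growing.

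Section 2 sets the notations. Section 3 proves the upper and lower bounds. Section 4 treats subsamples of bounded size, and Section 5 the choice of $m$. The published results that we use are stated in Section 6.

\section{Main notations}

We write $\cZ=\mathcal{X}\times\{-1,1\}$, $\mathcal{D}_n=(Z_i)_{1\leq i\leq n}$ and $R(\phi)=\PP(\phi(X)\neq Y)$. The class $\cC$ has at least two members, and $V_{\cC}$ is its VC-dimension. We denote by $\cP(\cC)$ the set of laws on $\cZ$ under which some member of $\cC$ has error zero. We make the usual measurability assumptions on $\cC$, including that a classifier consistent with a sample can be selected measurably. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

\begin{definition}[Base learner]
A base learner of size $m$ is a measurable map $\Phi:\mathcal{X}\times\cZ^m\times[0,1]\to\{-1,1\}$, whose last argument is a uniform random seed. Its mean vote is
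\[
k(x;z_1,\ldots,z_m):=\int_0^1\Phi(x,z_1,\ldots,z_m,\xi)\,d\xi .
\]
The observations are presented in random order, so we suppose that $k$ is symmetric in them.
\end{definition}

Every symmetric measurable $k$ with values in $[-1,1]$ is the mean vote of a base learner. As in \cite{COR10}, a training vector $V_n^{tr}$ is a binary vector which selects a subsample $\mathcal{D}_{V_n^{tr}}$. Here it is uniform among the vectors with $m=n(1-p_n)$ ones. For a law $Q$ on $\cZ$ we put
\[
U_n(x):=\EE_{V_n^{tr}}\,k(x;\mathcal{D}_{V_n^{tr}}),\qquad F(x,Q):=\int k(x;\cdot)\,dQ^{\otimes m}.
\]
Thus $U_n(x)$ is a U-statistic with mean $F(x,\PP)$ and variance at most $m/n$. With $\|Q-Q'\|:=\sup_A|Q(A)-Q'(A)|$, we have
\begin{equation}\label{tv}
|F(x,Q)-F(x,Q')|\leq2m\|Q-Q'\|.
\end{equation}

\begin{definition}[Subagged classifier]
For $N<\infty$, the subagged classifier $\Phi_n^B$ is the majority vote of $N$ copies of $\Phi$, with independent training vectors and seeds. For $N=\infty$, it is $\sign U_n$. Ties are broken by a fair coin. Its generalization error is denoted by $\widetilde{R}_n(\Phi_n^B)$.
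\end{definition}

Let $g_N(u)$ be the probability that the majority of $N$ independent signs of mean $u$ is $-1$, and let $g_\infty(u)=(1-\sign u)/2$, with $\sign0=0$. Then
\[
\EE\widetilde{R}_n(\Phi_n^B)=\EE\,g_N(YU_n(X)).
\]
The function $g_N$ is nonincreasing, $g_N(0)=1/2$, and for $0<u\leq1$
\begin{equation}\label{g}
\tfrac14(1-u^2)^N\leq g_N(u)\leq\min(e^{-Nu^2/2},\,1-u).
\end{equation}
The upper bounds are the inequalities of Hoeffding and Markov. For the lower bound, let $f_\pm$ be the probability mass functions of $N$ signs of mean $\pm u$. The majority is the likelihood ratio test between them, so $2g_N(u)=\sum\min(f_+,f_-)\geq\frac12(\sum\sqrt{f_+f_-})^2=\frac12(1-u^2)^N$.

\begin{definition}[Minimax error of subagging]\label{minimax}
With the infimum taken over all base learners of size $m$,
\[
\cE(\cC;n,m,N):=\inf_{\Phi}\ \sup_{n'\geq n}\ \sup_{\PP\in\cP(\cC)}\EE\widetilde{R}_{n'}(\Phi_{n'}^B).
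\]
We also put $\cE_m(\cC):=\inf\{\cE(\cC;n,m,N):\ m\leq n<\infty,\ N<\infty\}$.
\end{definition}

The supremum over $n'\geq n$ is the usual convention for sample complexity: a guarantee must survive the arrival of more data. Finally, for $d\leq m$, the number of voters enters through
\[
\beta:=\ln\Big(1+\frac{N}{\ln(em/d)}\Big)\in(0,\infty],\qquad\ell:=\min(m,\ d+\beta).
\]

\section{Results for the subagged classifier}

\subsection{Upper bound in the VC framework}

\begin{theorem}[Subagging squares the error]\label{upper}
Suppose that $V_{\cC}\leq d\leq m\leq n$ and $1\leq N\leq\infty$. Then
\[
\cE(\cC;n,m,N)\leq C\Big(\frac dn+\frac{d^2}{m\ell}\Big).
\]
Furthermore, let $N=\infty$, $0<\delta<1$ and $D=d+\ln(1/\delta)$. There is a base learner of size $m$ such that, for all $n'\geq n$ and $\PP\in\cP(\cC)$,
\[
\Pr\Big(\widetilde{R}_{n'}(\Phi_{n'}^B)>C\Big(\frac Dn+\frac{D^2}{m^2}\Big)\Big)\leq\delta .
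\]
\end{theorem}

\begin{remark}
With $m\geq\sqrt{nD}$, the second bound is the optimal bound $C(d+\ln(1/\delta))/n$. It is obtained in \cite{LAR23} by bagging empirical risk minimizers on samples of size at least $0.02n$.
\end{remark}

\textbf{Proof.}

We first learn from a few observations found in prescribed regions. We then express the search for such an observation through rules that read only a small part of the data. The base learner applies one such rule, drawn at random.

A \textit{search of capacity $s$} receives a set $A\subset\cZ$, reads a block of fresh observations, and returns one of them or nothing. It may toss coins. We require two properties. Given that it returns an observation, that observation has law $\PP(\cdot\mid A)$. If $\PP(A)\geq1/s$, it returns one with probability at least $1/3$.

\begin{lemma}\label{filter}
There is a universal $C_1\geq1$ with the following property. Let $D\geq d$ and $0<\eps<1$. There are integers $s_1,\ldots,s_J$ with
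\[
\sum_j\sqrt{s_j}\leq C_1D/\sqrt\eps,\qquad\sum_js_j\leq C_1D/\eps,
\]
and a procedure making $J$ successive searches of these capacities. Each set depends only on the results of the earlier searches. The output $\hat\phi$ depends only on the $J$ results, and for all $\PP\in\cP(\cC)$
\[
\EE R(\hat\phi)\leq\eps,\qquad\Pr(R(\hat\phi)>\eps)\leq e^{-D}/8 .
\]
\end{lemma}

\textit{Proof of the lemma.} Put
\[
K_r=2^{r+2},\quad\Pi_r=K_1\cdots K_r,\quad\eps_r=\eps\Pi_r^4,\quad\theta_r=\tfrac14+\tfrac1{K_r},\quad\eta_r=\tfrac18K_r^{-6},
\]
with $\Pi_0=1$. Notice that $\theta_0=1/2$ and $\theta_{r-1}=\theta_r+1/K_r$. Let $\Lambda$ be the least $r$ with $\eps_r\geq1$. We define routines $\mathcal{A}_\Lambda,\ldots,\mathcal{A}_0$, each of which returns a list of fixed length of members of $\cC$. The \textit{error set} of a list returned by $\mathcal{A}_r$ is the set of $(x,y)$ misclassified by a fraction at least $\theta_r$ of the list.

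\begin{itemize}
\item $\mathcal{A}_\Lambda$ returns one member of $\cC$ consistent with every observation returned by a search since the start of the whole procedure.

\item $\mathcal{A}_{r-1}$ does the following for $i=1,\ldots,K_r$. It calls $\mathcal{A}_r$ and obtains a list with error set $A_i$. It then makes a batch of $\lceil CDK_r^7\rceil$ searches in $A_i$, of capacity $\lceil K_r^2/\eps_{r-1}\rceil$. At the end it returns the concatenation of the $K_r$ lists.
\end{itemize}

The output $\hat\phi$ is the majority of the list returned by $\mathcal{A}_0$, with ties sent to $1$. Its mistakes lie in the error set of that list.

Call a batch \textit{good} if $\PP(A_i)<\eps_{r-1}/K_r^2$, or if every member of $\cC$ consistent with its results has error at most $\eta_r$ under $\PP(\cdot\mid A_i)$. We apply Hoeffding's inequality to the number of observations returned, and then Theorem \ref{vc}(a). For $C$ large enough, a batch fails to be good with conditional probability at most $e^{-D-6K_r}\leq4\eta_r$, given the past.

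Let $A$ be the error set of the concatenation. A point which lies in at most one $A_i$ is misclassified by a fraction less than $\theta_r+1/K_r$ of the concatenation. Hence $A\subset\bigcup_{i<j}(A_i\cap A_j)$. For $j>i$, all members of the $j$-th list are consistent with the $i$-th batch. If that batch is good, Markov's inequality and $\theta_r\geq1/4$ give
\[
\PP(A_i\cap A_j)\leq4\eta_r\PP(A_i)+\eps_{r-1}/K_r^2 .
\]
If it is not good, we use $\PP(A_i\cap A_j)\leq\PP(A_i)$. Suppose that, whatever the past, the error set of a call to $\mathcal{A}_r$ has expected mass at most $\eps_r$. This is trivial for $r=\Lambda$. Then, whatever the past,
\[
\EE\PP(A)\leq\frac{K_r^2}{2}\Big(8\eta_r\eps_r+\frac{\eps_{r-1}}{K_r^2}\Big)=\eps_{r-1}.
\]
By induction, $\EE R(\hat\phi)\leq\eps$. The same induction without expectations gives $R(\hat\phi)\leq\eps$ when all batches are good. There are $\Pi_r\leq e^{K_r}$ batches at level $r$, so this fails with probability at most $\sum_{r\geq1}e^{-D-5K_r}\leq e^{-D}/8$.

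The capacities at level $r$ are at most $2K_r^2/\eps_{r-1}$. Therefore
\[
\sum_j\sqrt{s_j}\leq\frac{CD}{\sqrt\eps}\sum_{r\geq1}\frac{K_r^9}{\Pi_{r-1}},\qquad\sum_js_j\leq\frac{CD}{\eps}\sum_{r\geq1}\frac{K_r^{10}}{\Pi_{r-1}^3}.
\]
Both series converge, since $\Pi_r=2^{r(r+5)/2}$. This proves the lemma.

\begin{lemma}\label{signed}
For all integers $s,b\geq1$ there is a search of capacity $s$, with a block of at most $4s$ observations, such that the law of its result given the block is a finite signed combination $\sum_\alpha w_\alpha\delta_{T_\alpha}$. Here $T_\alpha$ is a possible result, determined by $A$ and by the observations indexed by a set $I_\alpha$. The $w_\alpha$ and $I_\alpha$ depend only on $s$ and $b$, and
\[
|I_\alpha|\leq4\sqrt{sb},\qquad\sum_\alpha|w_\alpha|\leq\exp(8\sqrt{s/b}).
\]
If $s\leq b$, there is a single term, of weight $1$.
\end{lemma}

\textit{Proof of the lemma.} If $s\leq b$, read $s$ observations and return the first one in $A$, if any.

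Otherwise let $a=\lceil\sqrt{s/b}\rceil$ and $L=2a\leq4\sqrt{s/b}$. Define a polynomial $p(\tau)=\sum_{j=1}^{L-1}p_j\tau^j$ by
\[
1-p(\sin^2\theta)=\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^2=\Big(\frac1L\sum_{j=0}^{L-1}e^{\mathrm{i}(L-1-2j)\theta}\Big)^2 .
\]
It maps $[0,1]$ into itself, with $p(0)=0$, $p(1)=1$, and $p\geq3/4$ on $[a^{-2},1]$. All roots of $1-p$ are positive, so its coefficients alternate in sign. At $\sin^2\theta=-1$ we may take $e^{\mathrm{i}\theta}=1+\sqrt2$. This gives
\[
\sum_j|p_j|\leq1-p(-1)\leq(1+\sqrt2)^{2L}\leq\exp(8\sqrt{s/b}).
\]

The block consists of $a^2$ groups of $b$ observations, and $s\leq a^2b\leq4s$. Let $\tau$ be the fraction of groups that meet $A$. With probability $p(\tau)$, the search picks one of these groups uniformly and returns its first observation in $A$. Otherwise it returns nothing. The index returned depends on the data only through the indicators of $A$, so the observation has law $\PP(\cdot\mid A)$. If $\PP(A)\geq1/s$, the search succeeds with probability at least $\frac34(1-e^{-1})>\frac13$.

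Given the block, the law of the result is $p(\tau)\sigma+(1-p(\tau))\delta_\emptyset$, where $\sigma$ is the law of the observation picked. Consider now the following rule. Draw $j$ groups uniformly with replacement. If all of them meet $A$, return the first observation in $A$ of the first group drawn, and otherwise return nothing. Its law is $\sigma_j=\tau^j\sigma+(1-\tau^j)\delta_\emptyset$. Since $p(1)=1$, the law of the search is $\sum_jp_j\sigma_j$. Each $\sigma_j$ is an average, over the choices of groups, of point masses that read at most $Lb\leq4\sqrt{sb}$ observations. This proves the lemma.

\textit{Construction of the base learner.} Fix $D$, $\eps$ and $b$, and put $\Sigma=C_1D/\sqrt\eps$. We run the procedure of Lemma \ref{filter} with the searches of Lemma \ref{signed}, on disjoint blocks. It reads $n_0\leq4C_1D/\eps$ observations. Let $G(x;z_1,\ldots,z_{n_0})\in[-1,1]$ be the mean of $\hat\phi(x)$ over the coins. The weights and index sets of Lemma \ref{signed} do not depend on the set searched. We may therefore expand the searches one after the other, and we obtain
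\[
G(x;z_1,\ldots,z_{n_0})=\sum_\alpha w_\alpha\,\phi_\alpha(x;z_{I_\alpha}).
\]
Here $\alpha$ lists one term for each search, $\phi_\alpha$ takes values in $\{-1,1\}$, and
\[
|I_\alpha|\leq\min(n_0,\,4\sqrt b\,\Sigma),\qquad W:=\sum_\alpha|w_\alpha|\leq\exp(8\Sigma/\sqrt b).
\]
Moreover $W=1$ if $b\geq\max_js_j$.

Suppose that $n_0\leq n$ and that $|I_\alpha|\leq m$ for all $\alpha$. The base learner draws $\alpha$ with probability $|w_\alpha|/W$. It outputs $\sign(w_\alpha)\phi_\alpha$, computed on the first $|I_\alpha|$ of its shuffled observations. For $n'\geq n$ and a uniform permutation $\pi$ of $\{1,\ldots,n'\}$, we then have
\[
WU_{n'}(x)=\EE_\pi\,G(x;Z_{\pi(1)},\ldots,Z_{\pi(n_0)})=:\bar G(x).
\]
The variable $1-Y\bar G(X)$ is nonnegative, with mean $2\EE R(\hat\phi)\leq2\eps$. So $\Pr(Y\bar G(X)\leq1/2)\leq4\eps$, and (\ref{g}) gives
\begin{equation}\label{risk}
\EE\widetilde{R}_{n'}(\Phi_{n'}^B)\leq4\eps+e^{-N/(8W^2)},\qquad\text{and}\quad\EE\widetilde{R}_{n'}(\Phi_{n'}^B)\leq2\eps\ \text{ if }W=1.
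\end{equation}

\textit{Choice of the parameters.} For the first claim take $D=d$ and
\[
\eps=256\,C_1^2\max\big(d/n,\ d^2/(m\ell)\big).
\]
We may suppose that $\eps<1$. We have $n_0\leq n$ and $\Sigma^2\leq m\ell/256$.

If $\ell\leq10d$, then $n_0\leq m$. We take $b=\max_js_j$ and apply the second bound in (\ref{risk}).

If $\ell>10d$, we take $\sqrt b=\lfloor m/(4\Sigma)\rfloor$, which is at least $m/(8\Sigma)$. Then $|I_\alpha|\leq m$ and $\ln W\leq64\Sigma^2/m\leq\ell/4$. Since $\beta\geq0.9\,\ell$ and $\ell>10$,
\[
\frac{N}{8W^2}\geq\frac{(e^{0.9\ell}-1)\,e^{-\ell/2}}{8}\,\ln(em/d)\geq2\ln(m/d).
\]
The exponential term in (\ref{risk}) is thus at most $(d/m)^2\leq\eps$.

For the second claim take $b=1$ and $\eps=256\,C_1^2\max(D/n,D^2/m^2)$, which we may again suppose less than $1$. Then $n_0\leq n$ and $|I_\alpha|\leq m$. By Lemma \ref{filter} and Markov's inequality, with probability at least $1-\delta$ over the data, the runs with $R(\hat\phi)>\eps$ have probability at most $1/8$ over $\pi$ and the coins. On this event, at every point with $y\bar G(x)\leq0$, the runs that satisfy $R(\hat\phi)\leq\eps$ and misclassify the point have probability at least $3/8$. Hence $\widetilde{R}_{n'}(\Phi_{n'}^B)\leq8\eps/3$.

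$\Box$

\subsection{Lower bound for linear classifiers}

We write the points of $\mathbb{R}^d$ as $x=(u,v)$, with $u\in\mathbb{R}^{d-1}$ and $v\in\mathbb{R}$. Let $\cL_d$ be the class of classifiers that predict $1$ exactly when $v>a(u)$, for some affine function $a$. Its VC-dimension is $d$.

\begin{theorem}[No base learner does better]\label{lower}
Suppose that $2\leq d\leq m$, $1\leq N\leq\infty$ and $n\geq e^{Cd}m^3$. For every base learner $\Phi$ of size $m$ there is a finitely supported $\PP\in\cP(\cL_d)$ such that
\[
\EE\widetilde{R}_n(\Phi_n^B)\geq c\,\frac{d^2}{m\ell}.
\]
Furthermore, suppose that $\Phi$ itself has expected error at most $1/2-\gamma$ under every law in $\cP(\cL_d)$, for some $\gamma>0$. Then $\ell$ may be replaced by $\min(\ell,\,d+\ln(1/\gamma))$.
\end{theorem}

\begin{remark}
The second claim applies to every empirical risk minimizer once $m\geq Cd$, with $\gamma=1/4$. Its subagged error therefore stays of order at least $d/m$. By contrast, the learner of Theorem \ref{upper} has an advantage of at most $1/(2W)$.
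\end{remark}

\textbf{Proof.}

Among all situations where the data leave the label of $x$ undecided, we pick one where the vote is nearly as confident as it can be. We then add a small cluster near $x$, arranged so that each of its points is again undecided by the rest. As a function of the mass of the cluster, the vote is a polynomial which starts near its maximum, and so it cannot react quickly. Two lemmas prepare this argument.

\begin{lemma}\label{variance}
Fix $x$ and a finite set $S\subset\cZ$. Suppose that $|F(x,Q)|\leq M$ for all laws $Q$ on $S$, and that $n\geq Cm^3$. If $\mathcal{D}_n$ is drawn from such a law, then $\operatorname{Var}U_n(x)\leq CM^2m^3/n$.
\end{lemma}

\textit{Proof of the lemma.} Let $H$ be a polynomial of degree at most $2m$ on the simplex of laws on $S$. Let $B_rH(Q)$ be the mean of $H$ at the empirical measure of $r$ draws from $Q$. At the empirical measure, a monomial of degree $j$ is an average over $j$-tuples of indices. A given pattern of coincidences with $i$ distinct indices has frequency $r(r-1)\cdots(r-i+1)/r^j$. It follows that $B_r$ does not raise the degree in $Q$. It also follows that $B_rH(Q)$ is a polynomial in $1/r$ of degree at most $2m$, with constant term $H(Q)$. It is bounded by $\|H\|_\infty$ for every integer $r\geq1$. Theorem \ref{zhandry} then gives
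\[
\|B_nH-H\|_\infty\leq\zeta\|H\|_\infty,\qquad\zeta:=Cm^3/n\leq1/2 .
\]
So $B_n$ is invertible on polynomials of degree at most $m$. The polynomial $H=B_n^{-1}F(x,\cdot)$ satisfies $\|H\|_\infty\leq2M$ and $\|H-F(x,\cdot)\|_\infty\leq2\zeta M$. Both $U_n(x)$ and the value of $H$ at the empirical measure are functions of the multinomial counts, and they have the same mean under every $Q$. They therefore coincide, and
\[
\EE U_n(x)^2=B_n(H^2)(Q)\leq H(Q)^2+4\zeta M^2\leq F(x,Q)^2+10\zeta M^2 .
\]
This proves the lemma.

\begin{lemma}\label{poly}
There are universal constants $c_2,C_2>0$ with the following property. Let $0<M\leq1$, and put
\[
\lambda=\min(m,\ d+\lceil\ln(1/M)\rceil),\qquad t_0=\frac{c_2d^2}{m\lambda},\qquad\mu=Me^{-C_2d}.
\]
There is a law $\nu$ on $[t_0,2t_0]\subset[0,1]$ for which the following holds. Let $q_+,q_-$ be real polynomials of degree at most $m$ such that
\begin{enumerate}
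\item $|q_\pm|\leq M$ on $[0,1]$, and $|q_\pm(t)|\leq e^{2m|t|}$ for all complex $t$;
\item $|q_+(0)|\geq M/2$;
\item the coefficients of $1,t,\ldots,t^{d-1}$ in $q_+-q_-$ have modulus at most $\mu/d$.
\end{enumerate}
Then, with $\nu$-probability at least $1/2$, the numbers $q_+(t)$ and $q_-(t)$ have the same sign and modulus at least $\mu$.
\end{lemma}

\textit{Proof of the lemma.} Let $r=d^2/(25m\lambda)$. We first show that
\begin{equation}\label{disc}
|q_\pm(t)|\leq Me^{3d}\qquad\text{for all complex $t$ with }|t|\leq r.
\end{equation}
If $\lambda=m$, this follows from Theorem \ref{polyineq}(b). If $\lambda<m$, then $e^{-\lambda}\leq M$. Cauchy's estimate on the circle $|t|=\lambda/m$ bounds the $j$-th coefficient of $q_\pm$ by $e^{2\lambda}(m/\lambda)^j$. Let $h=\lambda/(25m)$, which is at least $r$. For $|t|\leq h$, the terms of degree above $\lambda$ contribute at most $e^{2\lambda}25^{-\lambda}\leq M$. The remaining polynomial has degree at most $\lambda$ and is bounded by $2M$ on $[0,h]$. By Theorem \ref{polyineq}(b), it is bounded by $2M\exp(2\lambda\sqrt{r/h})=2Me^{2d}$ for $|t|\leq r$. This gives (\ref{disc}).

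Write $2t_0=\rho r$, with $\rho<1$ to be chosen. Consider the disc $|t|<2t_0$ slit along $[t_0,2t_0)$. Let $\omega>0$ be the harmonic measure of the slit seen from $0$. By scaling, $\omega$ is a universal constant. Let $\nu$ be the harmonic measure restricted to the slit and normalized. The function $f=\ln(Me^{3d}/|q_+|)$ is nonnegative on the closed disc, so Theorem \ref{polyineq}(c) gives
\[
\omega\int f\,d\nu\leq f(0)\leq4d .
\]
We take $C_2=8/\omega$. With $\nu$-probability at least $1/2$ we have $f\leq C_2d$, and then $|q_+(t)|\geq e^{3d}\mu\geq3\mu$.

On $|t|\leq r$, the terms of $q_+-q_-$ of degree less than $d$ contribute at most $\mu$. The rest vanishes to order $d$ at $0$, and by (\ref{disc}) it is bounded by $Me^{4d}$ on that disc. By the Schwarz lemma, it is at most $Me^{4d}\rho^d$ for $|t|\leq2t_0$. We choose $\rho=e^{-4-C_2}$, which fixes $c_2=\rho/50$. Then $|q_+-q_-|\leq2\mu$ on $[t_0,2t_0]$. This proves the lemma.

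\textit{Step 1: the largest undecided vote.} An affine function $a$ \textit{separates} a finite set $S\subset\cZ$ if $y(v-a(u))>0$ for all $((u,v),y)\in S$. Let $\Omega(S)$ be the union of the graphs of the functions that separate $S$. It is an open set. Define
\[
M:=\sup_Q\ \operatorname*{ess\,sup}_{x\in\Omega(\supp Q)}|F(x,Q)|\in[0,1].
\]
Here $Q$ ranges over the finitely supported laws with $\Omega(\supp Q)\neq\emptyset$, and the essential supremum refers to Lebesgue measure. Using rational weights and the continuity of $F(x,\cdot)$, we see that for every finite $S$ and almost every $x\in\Omega(S)$,
\begin{equation}\label{undecided}
|F(x,Q)|\leq M\quad\text{for all laws $Q$ on $S$.}
\end{equation}

\textit{Step 2: a cluster of undecided points.} Fix an integer $K$ and $0<\eta\leq1/2$. We draw the following variables independently. The affine function $a$ has its $d$ coefficients uniform on $[-1,1]$. For $0\leq i\leq K$, the point $u_i$ is uniform in the open unit ball of $\mathbb{R}^{d-1}$, the sign $y_i$ is uniform, and $\xi_i$ is uniform on $[0,1]$. For $y=\pm1$ put
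\[
x_i^y=\big(u_i,\ a(u_i)+y\eta(1+|u_i|^2+\eta\xi_i)\big),\qquad z_i=(x_i^{y_i},y_i).
\]
The function $a$ separates $\{z_0,\ldots,z_K\}$. Let $Q'$ be uniform on this set, and let $Q$ be uniform on $\{z_1,\ldots,z_K\}$.

The point $x_0^y$ lies on the graph of the affine function
\[
a^y(u)=a(u)+y\eta\,(1+|u|^2-|u-u_0|^2+\eta\xi_0),
\]
whose coefficients lie in $[-2,2]$. Let $v_i$ be the last coordinate of $x_i^{y_i}$. For $i\geq1$,
\[
\frac{y_i(v_i-a^y(u_i))}{\eta}\geq
\begin{cases}
|u_i-u_0|^2-\eta&\text{if }y_i=y,\\
2+2|u_i|^2-|u_i-u_0|^2\geq2-2|u_0|^2&\text{if }y_i=-y.
\end{cases}
\]
So both $a^+$ and $a^-$ separate $\{z_1,\ldots,z_K\}$ on the event $E=\{\min_{i\geq1}|u_i-u_0|^2>\eta\}$. For fixed $K$, we have $\Pr(E)\to1$ as $\eta\to0$. Given $a,z_1,\ldots,z_K$, each of $x_0^+$ and $x_0^-$ has a Lebesgue density. Hence (\ref{undecided}) applies to both points almost surely on $E$.

Let $Q_0$ be a fixed finitely supported law whose support is separated by every possible $a$. Put
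\[
\PP=(1-t)Q_0+tQ'\in\cP(\cL_d),\qquad Q_t=(1-t)Q_0+tQ .
\]
The points $z_0,\ldots,z_K$ are exchangeable, and $\|\PP^{\otimes n}-Q_t^{\otimes n}\|\leq n/K$. On average over the cluster, the error under $\PP$ thus satisfies
\begin{equation}\label{basic}
\EE\widetilde{R}_n(\Phi_n^B)\geq t\,\Big(\EE\,g_N\big(y_0U_n(x_0^{y_0})\big)-\frac nK\Big)_+,
\end{equation}
where the learning set on the right is drawn from $Q_t$.

\textit{Step 3: small values of $M$.} Suppose that $M\leq e^{-\beta/2}/4$, which means $M=0$ when $N=\infty$. Take $t=1$, so that $Q_0$ plays no role. On $E$, Lemma \ref{variance} shows that $|U_n(x_0^{y_0})|\leq2M$ with probability at least $3/4$. Taking $K$ large and then $\eta$ small in (\ref{basic}), we find a law with error at least $g_N(2M)/2$. If $M=0$, this equals $1/4$. Otherwise $4M^2\leq1/4$ and $8NM^2\leq\ln(em/d)$, so (\ref{g}) gives
\[
g_N(2M)\geq\tfrac14e^{-8NM^2}\geq\frac{d}{4em}.
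\]
An error of order $d/m$ proves both claims.

From now on $M>e^{-\beta/2}/4$, so the number $\lambda$ of Lemma \ref{poly} is at most $3\ell$. The average error of $\Phi$ itself under $Q'$ is at least $\Pr(E)(1-M)/2-m/K$. Under the hypothesis of the second claim we therefore have $M\geq2\gamma$, and so $\lambda\leq3(d+\ln(1/\gamma))$. It remains to find a law with error at least $t_0/64$.

\textit{Step 4: placing the cluster.} Choose $Q_0$ such that the set
\[
A=\{x\in\Omega(\supp Q_0):\ |F(x,Q_0)|>M/2\}
\]
has positive measure. Choose a Lebesgue density point in $A$. It lies on the graph of a function that separates $\supp Q_0$.

We may translate $u$, subtract an affine function of $u$ from $v$, and rescale $u$ and $v$ by positive factors, transporting $\Phi$ accordingly. These changes of coordinates preserve $\cL_d$ and $M$. So we may suppose that the density point is the origin and that the separating function is $0$. After rescaling $v$, every affine function with coefficients in $[-2,2]$ separates $\supp Q_0$. This remains true if we magnify the whole space about the origin. The point $x_0^+$ has a bounded density and a bounded support, uniformly in $\eta$. After a sufficient magnification we thus have $\Pr(x_0^+\in A)\geq0.9$ for all $\eta$.

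\textit{Step 5: fewer than $d$ points do not reveal the label.} Take $K=64n$. Let $k_j$ be the function $k$ with $m-j$ observations integrated against $Q_0$, and put
\[
q_\pm(t):=F(x_0^\pm,Q_t)=\sum_{j=0}^m\binom mjt^j(1-t)^{m-j}\int k_j(x_0^\pm;\cdot)\,dQ^{\otimes j}.
\]
For complex $t$ we have $|q_\pm(t)|\leq(|t|+|1-t|)^m\leq e^{2m|t|}$. On $E$, the functions $a^\pm$ separate $\supp Q_0\cup\{z_1,\ldots,z_K\}$. By (\ref{undecided}), condition 1 of Lemma \ref{poly} then holds almost surely on $E$. Condition 2 holds when $x_0^+\in A$.

The first $d$ coefficients of $q_+-q_-$ are fixed linear combinations of the differences
\[
k_j(x_0^+;z_{i_1},\ldots,z_{i_j})-k_j(x_0^-;z_{i_1},\ldots,z_{i_j}),\qquad j<d,\quad1\leq i_1,\ldots,i_j\leq K .
\]
Condition on all the $u_i$, $y_i$ and $\xi_i$. Such a difference involves at most $d$ distinct points $u_i$, which are almost surely affinely independent. The vector $V$ of the values of $a$ at these points then has a bounded density with compact support. The difference has the form $f(V+s)-f(V+s')$, where $f$ is a bounded measurable function independent of $\eta$, and the vectors $s,s'$ are $O(\eta)$. By the continuity of translations in $L^1$, its mean absolute value tends to $0$ with $\eta$. By dominated convergence, the probability of condition 3 tends to $1$.

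Fix $\eta$ so small that $E$ and the three conditions hold together with probability at least $1/2$. Draw $t$ independently from $\nu$. With probability at least $1/4$, the event $E$ holds and the numbers $q_\pm(t)$ have a common sign and modulus at least $\mu$. All this is independent of $y_0$. So with probability at least $1/8$ we have $E$ and $y_0F(x_0^{y_0},Q_t)\leq-\mu$.

Since $n\geq e^{Cd}m^3$, Lemma \ref{variance} then gives $y_0U_n(x_0^{y_0})<0$ with conditional probability at least $1/2$. In that case $g_N\geq1/2$. On average over $t$, the expectation on the right of (\ref{basic}) is thus at least $1/32$, and the error is at least $t_0(1/32-1/64)$. Some realization of $\PP$ has error at least $t_0/64$.

$\Box$

\section{Results for the subagging of weak learners}

We now keep $m$ bounded and let $n$ and $N$ take arbitrarily large finite values. The error is then governed by the margin $YF(X,\PP)$. On the one hand, Chebyshev's inequality and (\ref{g}) give, for every $\gamma>0$,
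\begin{equation}\label{marginup}
\EE\widetilde{R}_n(\Phi_n^B)\leq\PP(YF(X,\PP)<\gamma)+\frac{4m}{n\gamma^2}+e^{-N\gamma^2/8}.
\end{equation}
On the other hand, $g_N$ is continuous and $g_N(1/(2\sqrt N))\geq1/6$, so
\begin{equation}\label{marginlow}
\lim_{n\to\infty}\EE\widetilde{R}_n(\Phi_n^B)=\EE\,g_N(YF(X,\PP))\geq\tfrac16\,\PP\Big(YF(X,\PP)\leq\frac1{2\sqrt N}\Big).
\end{equation}

\begin{definition}[Star number \cite{HY15}]
The points $x_1,\ldots,x_K$ form a star if there are $\phi_0,\ldots,\phi_K\in\cC$ such that, for each $i\geq1$, $\phi_i$ differs from $\phi_0$ at $x_i$ and at no other $x_j$. The star number $\mathfrak{s}$ of $\cC$ is the supremum of the sizes of its stars.
\end{definition}

\begin{theorem}[One weak learner for all accuracies]\label{star}
The following are equivalent.
\begin{enumerate}
\item There is a base learner $\Phi$ with this property: for every $\eps>0$ there are finite $n$ and $N$ such that $\EE\widetilde{R}_{n'}(\Phi_{n'}^B)\leq\eps$ for all $n'\geq n$ and $\PP\in\cP(\cC)$.
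\item The star number $\mathfrak{s}$ is finite.
\end{enumerate}
In that case $\Phi$ can be taken to be a weak learner of size $\mathfrak{s}$.
\end{theorem}

\textbf{Proof.}

Suppose that $\mathfrak{s}<\infty$. A sample \textit{forces} $(x,y)$ if some member of $\cC$ is consistent with it and all such members predict $y$ at $x$. Let $\Phi$ have size $\mathfrak{s}$, predict the forced label if there is one, and toss a coin otherwise. This is the selective classifier of \cite{EW10}, with abstention replaced by a coin. For $\PP$-almost every $(x,y)$, the margin $yF(x,\PP)$ is the probability that $\mathfrak{s}$ observations force $(x,y)$.

We recall an argument from \cite{HAN16b}. Take a minimal subsample with the same consistent classifiers as the whole sample. It is a star, so it has at most $\mathfrak{s}$ elements. By exchangeability, $r$ observations fail to force a new one with probability at most $\mathfrak{s}/(r+1)$. Moreover, if $r\geq\mathfrak{s}$ observations force $(x,y)$, then $\mathfrak{s}$ of them do. This event therefore has probability at most $r^{\mathfrak{s}}\,yF(x,\PP)$. It follows that
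\[
\PP\big(YF(X,\PP)<r^{-\mathfrak{s}}/2\big)\leq2\mathfrak{s}/r .
\]
With (\ref{marginup}) and $r$ large, this gives statement 1. The margin is nonnegative, so the choice $r=4\mathfrak{s}$ shows that $\Phi$ is a weak learner.

Conversely, let $\Phi$ have size $m$ and satisfy statement 1. By (\ref{marginlow}), there is $\gamma>0$ with $\PP(YF(X,\PP)\leq\gamma)\leq1/2$ for all $\PP\in\cP(\cC)$. Suppose that there is a star with $K\geq4m/\gamma$ points. Let $\PP_i$ be uniform on it, with the labels of $\phi_i$. Some $i$ satisfies $\phi_0(x_i)F(x_i,\PP_0)>\gamma$. Since $\|\PP_i-\PP_0\|=1/K$, inequality (\ref{tv}) gives $\phi_i(x_i)F(x_i,\PP_i)<0$. Under $\PP_i$, the limiting error is then at least $1/(2K)$ for every $N$. This contradicts statement 1.

$\Box$

More classes become accessible if the base learner may depend on $\eps$ while its size does not.

\begin{example}[Intervals]
The class of intervals of $\mathbb{R}$ has infinite star number. Take $m=2$. Let $k=1$ if both observations are positive and $x$ lies in the closed interval between them, and let $k=-\eps^2/2$ otherwise. The margin is at least $\eps^2/2$, except on a set of positive points of mass at most $2\eps$ at the two ends. By (\ref{marginup}), $\cE_2(\cC)=0$.
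\end{example}

The next result shows that intervals and linear classifiers display the only two behaviors possible in finite VC-dimension.

\begin{theorem}[Trichotomy]\label{gap}
Every class $\cC$ satisfies exactly one of the following.
\begin{enumerate}
\item $V_{\cC}<\infty$, and $\cE_m(\cC)=0$ for all large $m$.
\item $V_{\cC}<\infty$, and $\dfrac1{48m^2}\leq\cE_m(\cC)\leq C\dfrac{V_{\cC}^2}{m^2}$ for all $m$.
\item $V_{\cC}=\infty$, and $\cE_m(\cC)=1/2$ for all $m$.
\end{enumerate}
For $d\geq2$, the class $\cL_d$ is in the second case.
\end{theorem}

\textbf{Proof.}

If $V_{\cC}=\infty$, random labels on a large shattered set show that no rule has worst-case error below $1/2$, and a coin attains this value. The upper bound in case 2 follows from Theorem \ref{upper}, and is trivial for $m<V_{\cC}$. Theorem \ref{lower} excludes case 1 for $\cL_d$. A learner may ignore observations, so $\cE_m(\cC)$ is nonincreasing in $m$. It remains to show that if $\cE_m(\cC)<1/(48m^2)$ for some $m$, then $\cE_{m'}(\cC)=0$ for some $m'$.

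By (\ref{marginlow}), there are a base learner of size $m$ and $0<\gamma<1$ such that
\begin{equation}\label{hyp}
Q(YF(X,Q)\leq\gamma)<t:=\frac1{8m^2}\qquad\text{for all }Q\in\cP(\cC).
\end{equation}
We show that whenever this learner is wrong on many points, some reweighting of the data doubles its confidence on one of them. Confidence is bounded, so the most confident votes can be trusted.

Let $K=\lceil4m/\gamma\rceil$, and choose an integer $L$ with $2^{L-1}\gamma\geq1$. Fix $\PP\in\cP(\cC)$. Let $T_1,T_2,\ldots$ be the empirical measures of independent samples of size $K$ from $\PP$, and let $s_2,s_3,\ldots$ be independent and uniform on $[0,1]$. Define $Q_1=T_1$ and $Q_j=(1-s_j)Q_{j-1}+s_jT_j$. Put
\[
p_j^\pm(x)=\Pr\big(\pm F(x,Q_j)>2^{j-2}\gamma\big),\qquad p_j=p_j^++p_j^- .
\]
Notice that $p_{L+1}=0$. Fix $0<\eps<1$, and let $\kappa(\alpha)=t(\alpha\eps)^{K+1}/(2K+2)$.

\begin{lemma}\label{doubling}
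For $j\geq1$ and $0<\alpha\leq1$, each of the sets
\[
\{(x,y):\ p_1(x)\leq\kappa(1)\},\qquad\{(x,y):\ p_j^{-y}(x)\geq\alpha,\ p_{j+1}(x)\leq\kappa(\alpha)\}
\]
has $\PP$-measure less than $\eps$.
\end{lemma}

\textit{Proof of the lemma.} Let $z_i=(x_i,y_i)$, $0\leq i\leq K$, be fresh observations, with empirical measure $T'$. By (\ref{tv}), dropping one of them from $T'$, alone or within a mixture, changes $F$ by at most $2m/(K+1)\leq\gamma/2$.

Suppose that the first set $A$ has measure at least $\eps$. With probability at least $\eps^{K+1}$, all the $z_i$ lie in $A$. By (\ref{hyp}), some $i$ has $y_iF(x_i,T')>\gamma$. The margin still exceeds $\gamma/2$ after $z_i$ is dropped. By exchangeability, $\int_Ap_1\,d\PP\geq\eps^{K+1}/(K+1)>\kappa(1)$, which contradicts the definition of $A$.

Suppose now that the second set $A$ has measure at least $\eps$. Let $h=2^{j-2}\gamma\geq\gamma/2$. We condition on $Q_j$ and apply Jensen's inequality. With probability at least $(\alpha\eps)^{K+1}$, all the $z_i$ lie in $A$ and satisfy $y_iF(x_i,Q_j)<-h$. The law $(1-t)Q_j+tT'$ belongs to $\cP(\cC)$ almost surely, and it gives mass at least $t$ to $\{z_0,\ldots,z_K\}$. By (\ref{hyp}), for some $i$ the polynomial
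\[
q(s)=y_iF\big(x_i,(1-s)Q_j+sT'\big)
\]
satisfies $q(0)<-h$ and $q(t)>0$.

By Theorem \ref{polyineq}(a), $q$ varies by at most $\frac14\max_{[0,1]}|q|$ on any subinterval of $[0,1]$ of length $t$. Hence this maximum exceeds $4h$, and $|q|>3h$ on an interval of length $t$. After $z_i$ is dropped from $T'$, the modulus on this interval still exceeds $2h$. By exchangeability,
\[
\int_Ap_{j+1}\,d\PP\geq\frac{t(\alpha\eps)^{K+1}}{K+1}>\kappa(\alpha),
\]
which is again a contradiction. This proves the lemma.

Define recursively $w_1=1$, $\alpha_j=\kappa(1)/(4Lw_j)$ and $w_{j+1}=2w_j/\kappa(\alpha_j)$. By Lemma \ref{doubling}, outside a set of measure at most $(L+1)\eps$ we have $p_1(x)>\kappa(1)$ and
\[
2w_j\,p_j^{-y}(x)\leq2w_j\alpha_j+w_{j+1}p_{j+1}(x)\qquad(1\leq j\leq L).
\]
Summing these inequalities and using $p_{L+1}=0$, we get
\[
y\sum_{j=1}^Lw_j(p_j^+-p_j^-)=\sum_{j=1}^Lw_j(p_j-2p_j^{-y})\geq p_1-2\sum_{j=1}^Lw_j\alpha_j\geq\frac{\kappa(1)}2 .
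\]

Consider now the following base learner of size $LK$. It draws $j\leq L$ with probability proportional to $w_j$, and builds $Q_j$ from its observations. It predicts $\sign F(x,Q_j)$ if $|F(x,Q_j)|>2^{j-2}\gamma$, and tosses a coin otherwise. Outside a set of measure at most $(L+1)\eps$, its margin is at least $\kappa(1)/(2\sum_{j\leq L}w_j)$. Neither the learner nor this bound depends on $\PP$. By (\ref{marginup}), $\cE_{LK}(\cC)\leq(L+1)\eps$. Since $L$ and $K$ do not depend on $\eps$, we conclude that $\cE_{LK}(\cC)=0$.

$\Box$

\section{Results for the selection of the subsample size}

We return to the choice of the fraction $p_n=1-m/n$ of observations that each voter leaves out. The next result gives the largest fraction that costs only a constant factor in the error.

\begin{theorem}[Minimax error and splitting rule]\label{main}
Let $2\leq d\leq m\leq n$ and $1\leq N\leq\infty$. Then
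\[
c\Big(\frac dn+\frac{d^2}{m\ell}\Big)\leq\cE(\cL_d;n,m,N)\leq\sup_{V_{\cC}\leq d}\cE(\cC;n,m,N)\leq C\Big(\frac dn+\frac{d^2}{m\ell}\Big).
\]
Furthermore, suppose that $N\geq\ln^2(en)$, and define $p_n^\star$ by
\[
1-p_n^\star=\max\Big(\sqrt{\frac dn},\ \frac d{d+\ln N}\Big).
\]
\begin{itemize}
\item If $m\geq n(1-p_n^\star)$, then $\cE(\cC;n,m,N)\leq Cd/n$ whenever $V_{\cC}\leq d$.
\item If $\cE(\cL_d;n,m,N)\leq Ad/n$ with $A\geq1$, then $m\geq(c/A)\,n(1-p_n^\star)$.
\end{itemize}
\end{theorem}

\begin{remark}
The lower bound $cd^2/(m\ell)$ is proved at each sample size above $e^{Cd}m^3$, and it follows from Theorem \ref{vc}(b) at each size below $m\ell/d$. For the sizes in between, it relies on the convention of Definition \ref{minimax}. We do not prove it for a learner tuned to one such size and allowed to fail on larger learning sets. Even for such a learner, Theorem \ref{vc}(b) gives an error of at least $e^{-Cd}/m^3$.
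\end{remark}

\textbf{Proof.}

The first display combines Theorem \ref{upper}, Theorem \ref{lower} applied at a large $n'\geq n$, and Theorem \ref{vc}(b) applied at $n$.

If $N\geq\ln^2(en)$, then $\frac12\ln N\leq\beta\leq1+\ln N$. So $d^2/(m\ell)$ is within constant factors of
\[
\max\Big(\frac{d^2}{m^2},\ \frac{d^2}{m(d+\ln N)}\Big).
\]
Comparing each of these two terms with $d/n$ gives both assertions.

$\Box$

To sum up, subagging can square the error in every VC class, and for linear classifiers it can do nothing more. It converts some fixed weak learner into a strong one exactly when the star number is finite. These are statements about what is possible: our constants are large, and the full gain requires a number of voters exponential in $m$, as Theorem \ref{lower} shows. All of them concern noise-free labels. When no member of $\cC$ is perfect, one voter reaches an excess error of order $\sqrt{d/m}$. How far below this can the vote go?

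\section{Appendices}

We use the following published results. The first gathers two classical bounds of Vapnik--Chervonenkis theory.

\begin{theorem}[\cite{BEHW89}; \cite{DGL96}, Chapter 14]\label{vc}
\mbox{}
\begin{enumerate}
\item[(a)] Let $V_{\cC}\leq d$, $\PP\in\cP(\cC)$ and $0<\eta,\delta<1$. Draw at least $C(d\ln(2/\eta)+\ln(2/\delta))/\eta$ observations. With probability at least $1-\delta$, every member of $\cC$ consistent with them has error at most $\eta$.
\item[(b)] If $V_{\cC}=d\geq2$ and $n\geq d$, every rule based on $n$ observations, randomized or not, has expected error at least $cd/n$ for some $\PP\in\cP(\cC)$.
\end{enumerate}
\end{theorem}

The second gathers the inequalities of A.~A.~Markov and Bernstein, and the subharmonicity of $\ln|q|$.

\begin{theorem}[\cite{BE95,RAN95}]\label{polyineq}
Let $q$ be a polynomial of degree at most $j$, with $|q|\leq M$ on $[0,h]$.
\begin{enumerate}
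\item[(a)] We have $|q'|\leq2j^2M/h$ on $[0,h]$.
\item[(b)] For all complex $t$,
\[
|q(t)|\leq M\big(\sqrt{|t|/h}+\sqrt{1+|t|/h}\big)^{2j}\leq M\exp\big(2j\sqrt{|t|/h}\big).
\]
\item[(c)] For a bounded simply connected domain containing $0$, $\ln|q(0)|$ is at most the integral of $\ln|q|$ over the boundary, against the harmonic measure seen from $0$.
\end{enumerate}
\end{theorem}

The last one is needed only in Lemma \ref{variance}.

\begin{theorem}[Zhandry \cite{ZHA12}]\label{zhandry}
Let $q$ be a real polynomial of degree at most $j$, with $|q(1/r)|\leq1$ for all integers $r\geq1$. Then $|q(1/r)-q(0)|\leq Cj^3/r$ for all integers $r\geq1$.
\end{theorem}

\begin{thebibliography}{BEHW89}

\bibitem[AHLZ24]{AHLZ24} I. Aden-Ali, M. M. H{\o}gsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? \textit{Conference on Learning Theory}, 2024.

\bibitem[BEI94]{BEI94} R. Beigel. Perceptrons, PP, and the polynomial hierarchy. \textit{Computational Complexity}, 4:339--349, 1994.

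\bibitem[BDL08]{BDL08} G. Biau, L. Devroye and G. Lugosi. Consistency of random forests and other averaging classifiers. \textit{Journal of Machine Learning Research}, 9:2015--2033, 2008.

\bibitem[BEHW89]{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \textit{Journal of the ACM}, 36:929--965, 1989.

\bibitem[BE95]{BE95} P. Borwein and T. Erd\'elyi. \textit{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[BRE96]{BRE96} L. Breiman. Bagging predictors. \textit{Machine Learning}, 24:123--140, 1996.

\bibitem[BY02]{BY02} P. B\"uhlmann and B. Yu. Analyzing bagging. \textit{Annals of Statistics}, 30:927--961, 2002.

\bibitem[COR10]{COR10} M. Cornec. Estimating subagging by cross-validation. arXiv:1011.5142, 2010.

\bibitem[DGL96]{DGL96} L. Devroye, L. Gy\"orfi and G. Lugosi. \textit{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

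\bibitem[EW10]{EW10} R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. \textit{Journal of Machine Learning Research}, 11, 2010.

\bibitem[HAN16a]{HAN16a} S. Hanneke. The optimal sample complexity of PAC learning. \textit{Journal of Machine Learning Research}, 17, 2016.

\bibitem[HAN16b]{HAN16b} S. Hanneke. Refined error bounds for several learning algorithms. \textit{Journal of Machine Learning Research}, 17, 2016.

\bibitem[HY15]{HY15} S. Hanneke and L. Yang. Minimax analysis of active learning. \textit{Journal of Machine Learning Research}, 16, 2015.

\bibitem[HOG25]{HOG25} M. M. H{\o}gsgaard. Efficient optimal PAC learning. arXiv:2502.03620, 2025.

\bibitem[KL23]{KL23} A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. arXiv:2301.09627, 2023.

\bibitem[KS06]{KS06} A. R. Klivans and R. A. Servedio. Toward attribute efficient learning of decision lists and parities. \textit{Journal of Machine Learning Research}, 7, 2006.

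\bibitem[LAR23]{LAR23} K. G. Larsen. Bagging is an optimal PAC learner. \textit{Conference on Learning Theory}, 2023. arXiv:2212.02264.

\bibitem[LS13]{LS13} P. M. Long and R. A. Servedio. Algorithms and hardness results for parallel large margin learning. \textit{Journal of Machine Learning Research}, 14, 2013.

\bibitem[NS94]{NS94} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \textit{Computational Complexity}, 4:301--313, 1994.

\bibitem[RAN95]{RAN95} T. Ransford. \textit{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[RZ26]{RZ26} D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

\bibitem[SSG23]{SSG23} W. Salmon, S. Strelchuk and T. Gur. Provable advantage in quantum PAC learning. arXiv:2309.10887, 2023.

\bibitem[SCH90]{SCH90} R. E. Schapire. The strength of weak learnability. \textit{Machine Learning}, 5:197--227, 1990.

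\bibitem[STT12]{STT12} R. A. Servedio, L.-Y. Tan and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. \textit{Conference on Learning Theory}, 2012.

\bibitem[SIM15]{SIM15} H. U. Simon. An almost optimal PAC algorithm. \textit{Conference on Learning Theory}, 2015.

\bibitem[ZHA12]{ZHA12} M. Zhandry. How to construct quantum random functions. \textit{Symposium on Foundations of Computer Science}, 2012. Full version: Cryptology ePrint Archive, 2012/182.

\bibitem[ZDW13]{ZDW13} Y. Zhang, J. C. Duchi and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. \textit{Journal of Machine Learning Research}, 14, 2013.

\end{thebibliography}
\end{document}
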